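\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Equilibrium Existence in Diversity-Seeking Jump Games\\ Is NP-Complete Without Stubborn Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diversity-seeking jump game, agents of $k$ types live on the nodes of a graph and jump to empty nodes to increase their fraction of different-type neighbors. Narayanan, Sabbagh and Voudouris proved that deciding whether an equilibrium exists is NP-complete if some agents are \emph{stubborn}, that is, unable to move. They asked whether an equilibrium always exists when all agents are strategic and, if not, how hard the decision problem is. We answer both questions. We give a game on $18$ nodes with only strategic agents and no equilibrium. We then show that, for every fixed $k\ge2$, the problem is NP-complete without stubborn agents, even if the types have equal size, only one node is empty, and the graph is connected and has bounded degree. For two types, degrees $2$, $3$ and $5$ suffice. With two types and one empty node, this gap of three between the largest and the smallest degree is optimal: if the gap is at most two, the improving response dynamics converge in polynomially many steps. Finally, games with only strategic agents on connected bipartite graphs always have an equilibrium if there is one empty node or there are two types.
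\end{abstract}

\section{Introduction}
Schelling's model of residential segregation \cite{schelling} places agents of different types on a network and lets them relocate according to the composition of their neighborhoods. In its game-theoretic versions \cite{chauhan,echzell,agarwal}, an agent moves whenever this increases its utility. The most basic questions about such a game are whether it has an \emph{equilibrium}, in which nobody wants to move, and whether this can be decided efficiently.

Narayanan, Sabbagh and Voudouris \cite{nsv} studied these questions for \emph{diversity-seeking jump games}, where every agent wants the fraction of its neighbors that belong to other types to be as large as possible. They proved that deciding the existence of an equilibrium is NP-complete \cite[Theorem~3.1]{nsv}. However, most of the agents in their reduction are \emph{stubborn}: their locations are part of the input and never change. For games in which every agent is \emph{strategic}, they left open both whether an equilibrium can fail to exist and the complexity of the decision problem. To our knowledge, neither question has been answered since.

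\subsection{Our Contribution}
Our main result, in Section~\ref{sec:hard}, removes the stubborn agents from the hardness theorem of \cite{nsv}. For every fixed number $k\ge2$ of types, it is NP-complete to decide whether a game with only strategic agents has an equilibrium. This holds even when the types have equal size, there is a single empty node, and the topology is connected with maximum degree at most $k^2+2k-1$. For $k=2$ it holds when every degree is $2$, $3$ or $5$. In comparison, both the degrees and the number of empty nodes are unbounded in the reduction of \cite{nsv}. We also give two explicit games with two types, only strategic agents, and no equilibrium. One has $18$ nodes, and the other has a planar topology of maximum degree $5$.

The difficulty is that every placement of the agents has to be ruled out. We do this by controlling the location of the empty node. Its neighborhood gives each type an outside option, and a counting argument shows that in our topologies this neighborhood must contain all types equally often. The degree of the empty node is then divisible by $k$. Local obstructions exclude all such nodes but one, and that node can be empty at equilibrium only if a given formula is satisfiable.

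We complement the hardness result with two positive results. In Section~\ref{sec:bip}, we show that games with only strategic agents on bipartite topologies without isolated nodes have an equilibrium if there is a single empty node or there are two types. In these two cases, this extends the existence results of \cite{nsv} for trees. In Section~\ref{sec:deg}, we consider games with a single empty node. We show that the improving response dynamics converge if the largest and smallest degree differ by at most one and, for two types, if they differ by at most two. This extends the result of \cite{nsv} for regular graphs. It also gives a sharp threshold for two types and one empty node: equilibria always exist when the degree gap is at most two, and deciding their existence is NP-complete when it is three.

\subsection{Related Work}
Strategic Schelling games with similarity-seeking agents were studied by Chauhan et al.\ \cite{chauhan}, Echzell et al.\ \cite{echzell} and Agarwal et al.\ \cite{agarwal}. The last of these papers proved that deciding the existence of an equilibrium is hard in the presence of stubborn agents, and Kreisel et al.\ \cite{kreisel} removed this assumption. Our main theorem is the diversity-seeking counterpart of their result; as noted in \cite{nsv}, their techniques do not transfer directly. Bil\`o et al.\ \cite{bilo-top} analyzed how an edge-counting potential behaves in similarity-seeking swap games on almost regular graphs. The first step of our convergence proof is an analogue of their analysis.

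Several other utility functions reward diversity. Single-peaked utilities were considered for swap games by Bil\`o et al.\ \cite{bilo-peak} and for jump games by Friedrich et al.\ \cite{friedrich}. Both papers obtain equilibria by placing the minority type on an independent set, an idea that we use in Section~\ref{sec:bip}. In variety-seeking jump games \cite{variety}, an agent counts the other types in its neighborhood. In contrast to our setting, these are potential games whenever there are two types or one empty node. Alimi et al.\ \cite{alimi} give a potential function for diversity-seeking agents who choose shared resources instead of nodes. Deligkas et al.\ \cite{deligkas} prove hardness of jump stability for agents with individual preferences over their number of neighbors.

Our equilibrium conditions are related to colorings in which each node shares its color with at most a $1/k$ fraction of its neighbors. Such $k$-colorings always exist \cite{lovasz}; see \cite{jain} for the complexity of a strict variant. For us, non-existence comes from the prescribed sizes of the types and from the stronger condition on the neighbors of the empty node. The part of our construction that encodes a formula is in the spirit of hardness proofs for defective coloring \cite{cowen}.

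\section{The Model and Notation}
We use the model of \cite{nsv}. A game consists of $n$ agents, partitioned into $k\ge2$ nonempty \emph{types} $1,\dots,k$, and a simple undirected graph $G=(V,E)$ with $|V|>n$, called the \emph{topology}. The types are \emph{symmetric} if each has $n/k$ agents. An \emph{assignment} places the agents on distinct nodes, and the remaining nodes are \emph{empty}. A stubborn agent has a prescribed node, whereas a strategic agent may be placed anywhere. Unless stated otherwise, all agents are strategic.

An agent with $a$ neighbors of its own type and $b$ neighbors of other types has \emph{utility} $b/(a+b)$; the utility is $0$ if $a=b=0$. The type of an occupied node $u$ is the type of its agent, and $s(u)$ denotes the number of neighbors of $u$ that have the same type as $u$. We write $\deg(u)$ for the degree of $u$ in $G$, and $\delta$ and $\Delta$ for the minimum and maximum degree.

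\subsection{Equilibria and Improving Response Dynamics}
An \emph{improving move} is a jump of a strategic agent to an empty node that strictly increases the agent's utility. An assignment without improving moves is an \emph{equilibrium}. The \emph{improving response dynamics} perform arbitrary improving moves for as long as possible. They terminate from every assignment exactly when the game has a generalized ordinal potential \cite{ms}, in which case we call it a \emph{potential game}.

Suppose that exactly one node $e$ is empty and that $\delta\ge2$. Let $q_T$ be the fraction of the neighbors of $e$ that have type $T$, so that $\sum_T q_T=1$. We call the assignment \emph{balanced} if $q_T=1/k$ for all $T$. In a balanced assignment, $\deg(e)$ is divisible by $k$. In any other assignment, $q_T<1/k$ for some $T$.

\begin{lemma}\label{lem:eq}
Consider an assignment with a single empty node $e$ on a topology with $\delta\ge2$.
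\begin{enumerate}
\item[(i)] If it is an equilibrium, then $s(u)\le q_T\deg(u)$ for every type $T$ and every node $u$ of type $T$.
\item[(ii)] If it is balanced and $\deg(e)=k$, then it is an equilibrium if and only if $s(u)\le\deg(u)/k$ for every occupied node $u$, and $s(u)=0$ for every neighbor $u$ of $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta\ge2$, no agent is isolated before or after a jump. Let $d=\deg(e)$ and let $u$ have type $T$. If $u$ is not adjacent to $e$, then its agent has no improving move exactly when $s(u)/\deg(u)\le q_T$. If $u$ is adjacent to $e$, then the condition is
\[
\frac{s(u)}{\deg(u)-1}\le\frac{q_Td-1}{d-1}.
\]
The right-hand side is at most $q_T$, which gives (i). Under the assumptions of (ii) it is $0$, which gives (ii).
\end{proof}

\section{Complexity of Computing Equilibria Without Stubborn Agents}\label{sec:hard}
This section is devoted to the following theorem.

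\begin{theorem}\label{thm:main}
For every fixed $k\ge2$, it is NP-complete to decide whether a diversity-seeking jump game with $k$ types and only strategic agents has an equilibrium. This holds even if the types are symmetric, exactly one node is empty, and the topology is connected with $\Delta\le k^2+2k-1$. For $k=2$, it holds even if, in addition, all degrees belong to $\{2,3,5\}$.
\end{theorem}

We begin with a small game that already shows how the empty node can be controlled.

\begin{theorem}\label{thm:example}
There is a game with two types, $17$ strategic agents, no stubborn agents, and a connected topology on $18$ nodes that has no equilibrium.
\end{theorem}

\begin{proof}
Take six disjoint triangles, select one node from each, and connect the selected nodes to form a clique. The clique nodes have degree $7$ and all other nodes have degree $2$. The types have $9$ and $8$ agents. Suppose that there is an equilibrium.

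If $q_T<1/2$ for some type $T$, then by Lemma~\ref{lem:eq}(i) no degree-$2$ node of type $T$ has a neighbor of type $T$. So each triangle contains at most one agent of type $T$, which is impossible as there are at least $8$ such agents. Hence the equilibrium is balanced. The empty node therefore has even degree, so it has degree $2$ and is adjacent to a clique node $w$. By Lemma~\ref{lem:eq}(ii) we have $s(w)=0$, so the other five clique nodes have the same type. Each of them then has at least $4>7/2$ neighbors of its own type, contradicting Lemma~\ref{lem:eq}(ii).
\end{proof}

\subsection{Blocks}
We now turn this example into a gadget that works for every $k$, can be attached to other graphs, and has smaller degrees when $k=2$.

\begin{definition}
Let $\kappa=4$ if $k=2$, and $\kappa=k(k+1)$ if $k\ge3$. A \emph{block} has the following parts.
\begin{itemize}
\item The \emph{core} is a clique on $\kappa$ nodes.
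\item Every core node $w$ has its own \emph{wing}, which is a clique on $k$ new nodes, all adjacent to $w$. The only exception is that for $k=2$ one core node, the \emph{bare} node, has no wing.
\item The \emph{port} is one more node, adjacent to all $k$ nodes of one wing. This wing is \emph{special}, and the other wings are \emph{ordinary}.
\end{itemize}
Whenever a block is part of a topology, it is an induced subgraph, its port has either $1$ or $k+1$ neighbors outside the block, and its other nodes have no neighbors outside the block.
\end{definition}

The degrees of the nodes of a block in the topology are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
ordinary wing & special wing & port & core node with a wing & bare node ($k=2$)\\
\midrule
$k$ & $k+1$ & $k+1$ or $2k+1$ & $\kappa+k-1$ & $3$\\
\bottomrule
\end{tabular}
\end{center}
Only the nodes of ordinary wings have degree divisible by $k$. The number of nodes of a block is $\beta=11$ if $k=2$, and $\beta=\kappa(k+1)+1$ if $k\ge3$. In both cases,
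\begin{equation}\label{eq:size}
\beta\equiv1\pmod k\qquad\text{and}\qquad\beta\ge k(\kappa+1)+1.
\end{equation}

In the next two lemmas, the topology has $\delta\ge2$ and there is a single empty node. By \eqref{eq:size}, the first lemma shows that a type with $q_T<1/k$ occupies less than a $1/k$ fraction of every block.

\begin{lemma}\label{lem:cap}
In an equilibrium with $q_T<1/k$, every block contains at most $\kappa+1$ agents of type $T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:eq}(i), a node of type $T$ and degree $k$ has no neighbor of type $T$. An ordinary wing and its core node form a clique in which all nodes but one have degree $k$. So they contain at most one agent of type $T$.

The special wing, its core node and the port contain at most two agents of type $T$. Indeed, among any three of these nodes there is a wing node $u$, and it is adjacent to the other two. If all three had type $T$, then $s(u)\ge2>(k+1)/k$, contradicting Lemma~\ref{lem:eq}(i). The bare node, if present, holds at most one agent. Summing over the $\kappa$ core nodes gives the bound.
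\end{proof}

\begin{lemma}\label{lem:nohole}
In a balanced equilibrium, the empty node does not belong to a block.
\end{lemma}

\begin{proof}
Suppose that it does. Its degree is divisible by $k$, so it lies in the ordinary wing of some core node $w$ and has degree exactly $k$. By Lemma~\ref{lem:eq}(ii) we have $s(w)=0$. Thus the other $\kappa-1$ core nodes, which are all occupied, use at most $k-1$ types.

If $k=2$, these three nodes have the same type. One of them is the bare node $u$, and $s(u)=2>\deg(u)/2$. If $k\ge3$, then $\kappa-1=k^2+k-1>(k-1)(k+2)$, so some $k+3$ core nodes have the same type. Each such node $u$ has
\[
s(u)\ge k+2>\frac{k^2+2k-1}{k}=\frac{\deg(u)}{k}.
\]
Both cases contradict Lemma~\ref{lem:eq}(ii).
\end{proof}

\begin{corollary}\label{cor:planar}
There is a game with two types, only strategic agents, and a connected planar topology with $\Delta=5$ that has no equilibrium.
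\end{corollary}

\begin{proof}
Take four blocks for $k=2$ and join one port to the other three. Every $2$-connected subgraph has at most four nodes, so the graph is planar. It has $44$ nodes, and we let the types have $22$ and $21$ agents. By Lemma~\ref{lem:cap}, an unbalanced equilibrium would have at most $20$ agents of some type. By Lemma~\ref{lem:nohole}, there is no balanced equilibrium.
\end{proof}

On the other hand, a block can be filled in many ways that respect the bound $s(u)\le\deg(u)/k$. This will allow us to match the prescribed sizes of the types.

\begin{lemma}\label{lem:fill}
Suppose that the port of a block has type $P$ and that none of its neighbors outside the block has type $P$. Then we can declare $k$ wing nodes \emph{free}, and give types to the other core and wing nodes, so that:
\begin{enumerate}
\item[(i)] every type occurs equally often among the core and wing nodes that are not free;
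\item[(ii)] for every choice of types for the free nodes, $s(u)\le\deg(u)/k$ holds at all nodes $u$ of the block.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each type to $\kappa/k$ core nodes, subject to two requirements. The core node of the special wing must not have type $P$, and every type must occur at a core node with an ordinary wing. For $k=2$, give different types to the two core nodes with ordinary wings, type $P$ to the bare node, and the other type to the last core node. For $k\ge3$, the first requirement can clearly be met and the second holds automatically.

Next, put one agent of each type in every wing. For each type $T$, choose an ordinary wing whose core node has type $T$, and declare the type-$T$ node of this wing free. Then (i) holds.

Now give arbitrary types to the free nodes. The $k+1$ nodes formed by an ordinary wing and its core node still contain all $k$ types, so no type occurs there more than twice. Likewise, no type occurs more than twice in the special wing together with its core node and the port. Hence $s(u)\le1\le\deg(u)/k$ for the wing nodes and the port. A core node with a wing has $s(u)\le(\kappa/k-1)+1\le(\kappa+k-1)/k$. The bare node has $s(u)=1\le3/2$.
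\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in NP, since all possible jumps can be checked in polynomial time. For hardness, we reduce from 3-SAT. Let $\varphi$ be a formula with $m\ge1$ clauses of three literals each.

We first rewrite $\varphi$ using the standard device of a cycle of implications (cf.\ \cite{tovey}). For a variable with $t$ occurrences, introduce new variables $y_1,z_1,\dots,y_t,z_t$ and the clauses
\[
(y_i\lor z_i)\quad\text{and}\quad(\lnot z_i\lor\lnot y_{i+1})\qquad(i=1,\dots,t;\ y_{t+1}=y_1).
\]
These say that $\lnot y_i\Rightarrow z_i\Rightarrow\lnot y_{i+1}$. So they hold exactly when all $y_i$ have one truth value and all $z_i$ have the other. Replace the $i$-th literal of the variable in $\varphi$ by $y_i$ if it is positive, and by $z_i$ if it is negative. After doing this for all variables, let $\psi$ be the conjunction of $k$ variable-disjoint copies of the result.

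Then $\psi$ is satisfiable if and only if $\varphi$ is. Every clause of $\psi$ has two or three distinct variables, and is either \emph{positive} (no literal is negated) or \emph{negative} (all literals are negated). Every variable occurs in at most two positive clauses and in one negative clause.

\medskip\noindent\textbf{The skeleton.}
Let $L$ be the total number of variables and clauses of $\psi$. We construct a graph, called the \emph{skeleton}, as follows.
\begin{enumerate}
\item There is a \emph{host} $h$, adjacent to $k$ \emph{anchors} $a_1,\dots,a_k$.
\item For every $j\in\{1,\dots,L\}$ and every type $T$, there is a triangle on the \emph{layer nodes} $(j,T,1)$, $(j,T,2)$ and $(j,T,3)$. For every $T'\ne T$, the node $(j,T,i)$ is adjacent to $a_{T'}$ if $j=1$, and to $(j-1,T',i)$ if $j>1$.
\item There are nodes $f_1,\dots,f_L$, one for each variable and each clause of $\psi$. Every clause node is adjacent to the nodes of its variables.
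\item The \emph{list} of $f_j$ is $\{1,2\}$ for a variable, $\{2\}$ for a positive clause, and $\{1\}$ for a negative clause. The node $f_j$ is adjacent to $(j,T,1)$ for every type $T$ that is not on its list.
\end{enumerate}
Let $M=k+3kL+L$ be the number of skeleton nodes other than $h$. We give each of them a \emph{target degree}, which is $\ell k-1$ for a clause with $\ell$ literals and $3k-1$ otherwise. No degree in the skeleton exceeds its target. Indeed, anchors have degree $3k-2$, layer nodes at most $2k+1$, variable nodes at most $k+1$, and clause nodes $\ell+k-1$.

\medskip\noindent\textbf{The game.}
A \emph{tree of blocks} is obtained from a rooted tree in which every vertex has $0$ or $k$ children. We replace each vertex by a block and join the ports of each parent and child. To \emph{attach} such a tree to a skeleton node $u$, we join $u$ to the port of the root block. Every port then has $1$ or $k+1$ neighbors outside its block, as required.

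To every skeleton node other than $h$, attach as many new trees of blocks as are needed to reach its target degree. The anchor $a_1$ receives exactly one tree, and we choose it to have $k(M+1)+1$ blocks, that is, $M+1$ internal vertices. All other trees consist of a single block. This defines the topology $G$. If $N$ is the total number of blocks, then
\begin{equation}\label{eq:many}
N>k(M+1).
\end{equation}
The graph $G$ is connected and, for fixed $k$, has $O(m)$ nodes. Its degrees lie between $2$ and $k^2+2k-1$, and for $k=2$ they belong to $\{2,3,5\}$.

There are $n=|V|-1=M+\beta N$ agents, $n/k$ of each type. Let us check that $k$ divides $n$. As $\psi$ consists of $k$ copies of one formula, $k$ divides $L$ and hence $M$. It also divides the number $E_0$ of skeleton edges: items 1 and 2 create $k+3kL+3k(k-1)L$ edges, and items 3 and 4 create equally many edges for each copy. All target degrees are $-1$ modulo $k$, so the number of attached trees is congruent to $-M-(2E_0-k)\equiv0\pmod k$. The number of blocks in each tree is $1$ modulo $k$. Therefore $k$ divides $N$, and hence $n$.

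For the skeleton nodes other than $h$, the inequality $s(u)\le\deg(u)/k$ is equivalent to
\begin{equation}\label{eq:tol}
s(u)\le\begin{cases}\ell-1&\text{if $u$ is a clause node with $\ell$ literals},\\ 2&\text{otherwise.}\end{cases}
\end{equation}
We now show that the game has an equilibrium if and only if $\psi$ is satisfiable.

\medskip\noindent\textbf{From an equilibrium to a satisfying truth assignment.}
Consider an equilibrium. If $q_T<1/k$ for some type $T$, then Lemma~\ref{lem:cap} gives $n/k\le(\kappa+1)N+M+1$. But by \eqref{eq:size} and \eqref{eq:many},
\[
\frac nk\ge\frac{\beta N}{k}\ge(\kappa+1)N+\frac Nk>(\kappa+1)N+M+1.
\]
So the equilibrium is balanced. By Lemma~\ref{lem:nohole}, the empty node belongs to the skeleton. Its degree is divisible by $k$, so it is $h$.

The $k$ anchors thus have distinct types. Since the types are symmetric, we may rename them so that $a_T$ has type $T$. By Lemma~\ref{lem:eq}(ii), we have $s(a_T)=0$ for all $T$, and \eqref{eq:tol} holds.

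We claim that every layer node $(j,T,i)$ has type $T$, and that none of its neighbors outside its triangle has type $T$. We use induction on $j$. For each $T'\ne T$, the node $(j,T,i)$ is adjacent to $a_{T'}$ or to $(j-1,T',i)$. In the first case it cannot have type $T'$ because $s(a_{T'})=0$, and in the second case because of the induction hypothesis. So all three nodes of its triangle have type $T$. Each of them now has two neighbors of its own type, and \eqref{eq:tol} forbids a third. This proves the claim.

By the claim, every node $f_j$ has a type from its list. Set a variable to true if its node has type $1$, and to false if its node has type $2$. By \eqref{eq:tol}, every clause node differs in type from at least one of its variable nodes. A positive clause has type $2$, so it contains a true variable. A negative clause has type $1$, so it contains a false variable. Hence $\psi$ is satisfied.

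\medskip\noindent\textbf{From a satisfying truth assignment to an equilibrium.}
Leave $h$ empty. Give type $T$ to $a_T$ and to all nodes $(j,T,i)$. Give type $1$ to the true variables and the negative clauses, and type $2$ to the false variables and the positive clauses. In each tree of blocks, proceed from the root and give every port a type different from that of the skeleton node or port above it. Then fill each block as in Lemma~\ref{lem:fill}.

It remains to give types to the $kN$ free nodes. Let $U$ consist of the $M$ occupied skeleton nodes and the $N$ ports. By Lemma~\ref{lem:fill}(i), it suffices that each type occurs exactly
\[
Q=\frac{M+N+kN}{k}=N+\frac{M+N}{k}
\]
times among $U$ and the free nodes. This number is an integer, and $Q\ge N+M=|U|$ by \eqref{eq:many}. So no type occurs more than $Q$ times in $U$. The shortfalls of the $k$ types add up to $kN$, and we fill the free nodes accordingly. We obtain an assignment with $n/k$ agents of each type.

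This assignment is balanced and $\deg(h)=k$, so we check the conditions of Lemma~\ref{lem:eq}(ii). Block nodes satisfy them by Lemma~\ref{lem:fill}(ii). No skeleton node has the same type as an adjacent port. Hence every anchor has $s(u)=0$ and every layer node has $s(u)=2$. The same-type neighbors of a variable node are either its negative clause or its positive clauses, so it has $s(u)\le2$. The same-type neighbors of a clause node are the variables that do not satisfy the clause, so it has $s(u)\le\ell-1$. Thus \eqref{eq:tol} holds, and the assignment is an equilibrium.
\end{proof}

Under the Exponential Time Hypothesis, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ \cite{ipz}. Our game has $O(m)$ agents, so we also obtain the following bound. For fixed $k$ and one empty node, exhaustive search takes time $2^{O(n)}$, and so the bound is tight.

\begin{corollary}
Assuming the Exponential Time Hypothesis, for no fixed $k\ge2$ can the existence of an equilibrium be decided in time $2^{o(n)}$, even under the restrictions of Theorem~\ref{thm:main}.
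\end{corollary}

We remark that the degree bound in Theorem~\ref{thm:main} has to grow with $k$. By the Hajnal--Szemer\'edi theorem \cite{hs}, every graph with $\Delta<k$ has a proper $k$-coloring whose classes differ in size by at most one. Given a connected topology with $\Delta<k$, symmetric types and one empty node, leave a leaf of a spanning tree empty and color the rest in this way. Then every agent has utility $1$.

\section{Seeking Diversity in Bipartite Topologies}\label{sec:bip}
Our topologies contain many triangles. We now show that, for connected topologies with a single empty node or with two types, odd cycles cannot be avoided. In the first case we fill the two sides type by type, as the algorithm for trees in \cite[Theorem~4.2]{nsv} does. That algorithm leaves a leaf empty, so we need a different rule for choosing the empty node.

\begin{theorem}\label{thm:bip}
Consider a game with only strategic agents on a bipartite topology without isolated nodes. If exactly one node is empty, or if $k=2$, then an equilibrium exists and can be computed in polynomial time.
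\end{theorem}

\begin{proof}
Let $A$ and $B$ be the sides of the topology.

\medskip\noindent\textbf{One empty node.}
List the $n=|A|+|B|-1$ agents type by type, and call the type of the $|A|$-th agent \emph{red}. Suppose that $p$ agents precede the red ones and $p'$ agents follow them. Let $x_A=|A|-p$ and $x_B=|B|-p'$. Then $x_A,x_B\ge1$, and there are $x_A+x_B-1$ red agents.

We will choose sets $X_A\subseteq A$ and $X_B\subseteq B$ of sizes $x_A$ and $x_B$, which hold the red agents and the empty node $e$. The first $p$ agents go to $A\setminus X_A$, and the last $p'$ agents go to $B\setminus X_B$. Every non-red type lies within one side, so a non-red agent has utility $1$ unless it is isolated. Let $\delta_A$ and $\delta_B$ be the minimum degrees in $A$ and $B$.
\begin{itemize}
\item Suppose that $\delta_A\le x_B$; the case $\delta_B\le x_A$ is symmetric. Let $e\in A$ have degree $\delta_A$. Choose the sets so that $e\in X_A$ and $X_B$ contains all neighbors of $e$. No non-red agent is adjacent to $e$, so none is isolated. A red agent would get utility $0$ at $e$.
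\item Otherwise $\delta_A>x_B$ and $\delta_B>x_A$. Then all degrees are at least $2$, so no agent is isolated. By symmetry, assume that
\[
\frac{x_A-1}{\delta_B-1}\le\frac{x_B-1}{\delta_A-1}.
\]
Let $e\in A$ have degree $\delta_A$. Choose the sets so that $e\in X_A$ and $X_B$ consists of neighbors of $e$. For a red agent in $A$, the fraction of red neighbors is at most $x_B/\delta_A$, which is the fraction it would have at $e$. A red agent in $B$ is adjacent to $e$. Its fraction of red neighbors is at most $(x_A-1)/(\delta_B-1)$, and would be $(x_B-1)/(\delta_A-1)$ at $e$.
\end{itemize}
In both cases, no agent has an improving move.

\medskip\noindent\textbf{Two types.}
Let there be $r$ red and $b\le r$ blue agents, and assume that $|A|\ge|B|$, so that $b\le|A|$. Place the blue agents anywhere in $A$, and let $Y\subseteq B$ be the set of nodes adjacent to them. If $|Y|\le r$, fill $Y$ with red agents and place the other red agents arbitrarily. Then the blue agents have utility $1$, and every empty node offers utility $0$ to a red agent. If $|Y|>r$, place the red agents in $Y$ so that each blue agent has a red neighbor, which is possible as $r\ge b$. Then every agent has utility $1$.
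\end{proof}

\section{Networks of Nearly Uniform Degree}\label{sec:deg}
For two types, the topologies of Theorem~\ref{thm:main} have $\Delta-\delta=3$. Games with a single empty node and $\Delta=\delta$ are potential games \cite[Theorem~5.1]{nsv}. We now settle the cases in between for two types.

\begin{theorem}\label{thm:pot}
Consider a game with exactly one empty node, possibly with stubborn agents. If $\Delta-\delta\le1$, or if $k=2$ and $\Delta-\delta\le2$, then every sequence of improving moves has length at most $2|E|+n(2|E|+1)$. In particular, the game is a potential game.
\end{theorem}

\begin{proof}
Let $\Psi$ be the number of edges between agents of the same type minus the number of edges between agents of different types. Up to an affine transformation, this is the function of \cite[Definition~2]{nsv} with parameter $1/2$. It is an integer between $-|E|$ and $|E|$.

Consider an improving move from $u$ to $v$. Let the agent have $a$ same-type and $b$ different-type neighbors before the move, and $a'$ and $b'$ after it. The move changes $\Psi$ by $(a'-a)-(b'-b)$. Since only one node is empty, we have
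\[
(a'-a)+(b'-b)=\deg(v)-\deg(u)\in[-2,2],
\]
whether or not $u$ and $v$ are adjacent. As the move is improving, $b'>b$ or $a'<a$.

Suppose that $\Psi$ does not decrease, that is, $a'-a\ge b'-b$. Then the two differences are both positive or both negative, which leaves two possibilities.
\begin{itemize}
\item The move is \emph{ascending}: $(a',b')=(a+1,b+1)$, $\deg(u)=\delta$ and $\deg(v)=\delta+2$. Such a move is improving only if $a>b$ or $a=b=0$.
\item The move is \emph{descending}: $(a',b')=(a-1,b-1)$, $\deg(u)=\delta+2$ and $\deg(v)=\delta$. Such a move is improving only if $1\le a<b$.
\end{itemize}
In both cases $\Psi$ is unchanged, and we call the move \emph{neutral}. So $\Psi$ never increases, and at most $2|E|$ moves are not neutral. If $\Delta-\delta\le1$, there are no neutral moves and we are done.

Now let $k=2$ and consider two consecutive neutral moves, with the notation above referring to the first. The second agent jumps to $u$, so one move is ascending and the other is descending. We claim that the two agents have different types. Otherwise, after its jump the second agent has $b$ different-type neighbors and $a''$ same-type neighbors, where $|a''-a|\le1$.
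\begin{itemize}
\item If the first move is ascending, then $a>b$ or $b=0$, so $a''\ge b$. But the second move is descending, which requires $a''<b$.
\item If the first move is descending, then $a''\le a+1\le b$ and $b\ge2$. But the second move is ascending, which requires $a''>b$ or $a''=b=1$.
\end{itemize}
This proves the claim.

In a run of consecutive neutral moves, both the directions and the two types therefore alternate. So one type makes all the ascending moves, and the other makes all the descending ones. An agent cannot make two neutral moves in the same direction without moving in between. Hence each agent moves at most once, and the run has length at most $n$. There are at most $2|E|+1$ maximal runs, which gives the bound.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:pot} together give two sharp thresholds.

\begin{corollary}\label{cor:threshold}
Consider games with two types, only strategic agents, and exactly one empty node.
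\begin{enumerate}
\item[(i)] On topologies with $\Delta-\delta\le g$, an equilibrium always exists if $g\le2$, and deciding its existence is NP-complete if $g\ge3$.
\item[(ii)] On topologies with $\delta\ge2$ and $\Delta\le D$, an equilibrium always exists if $D\le4$, and deciding its existence is NP-complete if $D\ge5$.
\end{enumerate}
\end{corollary}

\section{Open Problems}
We have shown that neither the non-existence of equilibria nor the hardness of deciding existence depends on stubborn agents. For two types, one empty node and connected topologies, the only maximum degree that we have not classified is $4$, when leaves are allowed. For $k\ge3$, we do not know the smallest degree gap at which an equilibrium can fail to exist.

By Corollary~\ref{cor:planar}, planarity does not guarantee an equilibrium, but our reduction is not planar. Is the decision problem hard on planar topologies? It also remains open whether Theorem~\ref{thm:bip} extends to games that have both several empty nodes and more than two types, as it does for trees \cite{nsv}.

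\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, E. Elkind, J. Gan, A. Igarashi, W. Suksompong, and A. A. Voudouris. Schelling games on graphs. \emph{Artificial Intelligence}, 301, 2021.

\bibitem{alimi} M. Alimi, M. de la Haye, P. Lenzner, \v{S}. Schierreich, A. Skopalik, and M. Wunderlich. An entropy potential for type-composition games. arXiv:2606.14428, 2026.

\bibitem{bilo-top} D. Bil\`o, V. Bil\`o, P. Lenzner, and L. Molitor. Topological influence and locality in swap Schelling games. arXiv:2005.02752, 2020.

\bibitem{bilo-peak} D. Bil\`o, V. Bil\`o, P. Lenzner, and L. Molitor. Tolerance is necessary for stability: Single-peaked swap Schelling games. In \emph{Proceedings of IJCAI}, 2022.

\bibitem{chauhan} A. Chauhan, P. Lenzner, and L. Molitor. Schelling segregation with strategic agents. In \emph{Proceedings of SAGT}, 2018.

\bibitem{cowen} L. Cowen, W. Goddard, and C. E. Jesurum. Defective coloring revisited. \emph{Journal of Graph Theory}, 24(3):205--219, 1997.

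\bibitem{deligkas} A. Deligkas, E. Eiben, \v{S}. Schierreich, and A. A. Voudouris. Network allocation games with anonymous preferences. arXiv:2607.23248, 2026.

\bibitem{echzell} H. Echzell, T. Friedrich, P. Lenzner, L. Molitor, M. Pappik, F. Sch\"one, F. Sommer, and D. Stangl. Convergence and hardness of strategic Schelling segregation. In \emph{Proceedings of WINE}, 2019.

\bibitem{friedrich} T. Friedrich, P. Lenzner, L. Molitor, and L. Seifert. Single-peaked jump Schelling games. arXiv:2302.12107, 2023.

\bibitem{hs} A. Hajnal and E. Szemer\'edi. Proof of a conjecture of P. Erd\H{o}s. In \emph{Combinatorial Theory and Its Applications II}, pages 601--623. North-Holland, 1970.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{jain} S. Jain, F. Stephan, and H. Tang. Strictly unfriendly $k$-partitions: Sharp degree thresholds and ETH-based lower bounds. arXiv:2610.04440, 2026.

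\bibitem{kreisel} L. Kreisel, N. Boehmer, V. Froese, and R. Niedermeier. Equilibria in Schelling games: Computational hardness and robustness. arXiv:2105.06561, 2021.

\bibitem{lovasz} L. Lov\'asz. On decomposition of graphs. \emph{Studia Scientiarum Mathematicarum Hungarica}, 1:237--238, 1966.

\bibitem{ms} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{variety} L. Narayanan, J. Opatrny, S. Tummala, and A. A. Voudouris. Variety-seeking jump games on graphs. In \emph{Proceedings of IJCAI}, pages 4005--4013, 2025.

\bibitem{nsv} L. Narayanan, Y. Sabbagh, and A. A. Voudouris. Diversity-seeking jump games in networks. \emph{Autonomous Agents and Multi-Agent Systems}, 39:32, 2025. Statement numbers refer to arXiv:2305.17757.

\bibitem{schelling} T. C. Schelling. Dynamic models of segregation. \emph{Journal of Mathematical Sociology}, 1(2):143--186, 1971.

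\bibitem{tovey} C. A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.
\end{thebibliography}

\end{document}
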